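\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Sorting Networks Based on $n$-Sorters:\\ The Leading Constant Lies Between $2$ and $7/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{
\begin{abstract}
An $n$-sorter sorts up to $n$ values in one step. Shi, Yan, and Wagh built a multiway network that sorts $N$ inputs with $O(N\log^2N)$ such sorters for fixed $n$. The natural unit for this count is $(N/n)\log_nN$. For large $n$, Chv\'atal's version of the AKS network corresponds to a leading constant of $48$, and counting permutations gives a lower bound of $1$. In this work, we first construct a network with at most $(7/2+o(1))(N/n)\log_nN+O(N/n)$ sorters. We then prove that every sorting network needs at least $(2-o(1))(N/n)(\log_nN-5)$ sorters. Both bounds hold for all sufficiently large $n$ and all $N\ge n^2$, and $o(1)$ tends to zero with growing $n$, uniformly in $N$. The wiring of our network is obtained by the probabilistic method, and its latency is $O(\log N\log_nN)$. Finally, we show that the same two constants bound the number of gates when the sorters of a binary network are implemented in threshold logic.
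\end{abstract}
}

\maketitle

\section{Introduction}
\IEEEPARstart{S}{orting} networks order their inputs by a sequence of operations that is fixed in advance, which makes them suitable for hardware and for parallel computation \cite{knuth}. With 2-sorters as building blocks, Batcher's networks sort $N$ values in $O(\log^2N)$ stages \cite{batcher}, and the AKS network does so in $O(\log N)$ stages \cite{aks,paterson}.

Larger building blocks have been studied for a long time. Leighton's columnsort \cite{leighton} led to the networks of $n$-sorters in \cite{parker,gao}. Shi, Yan, and Wagh \cite{syw} generalized the odd-even merge. For prime $n$ and $N=n^p$, their network has $p+\lceil n/2\rceil p(p-1)/2$ stages and $O(nNp^2)$ sorters. A network with $(2+o(1))\log_n^2N$ stages was given in \cite{dkp2} for $\log n=\omega(\log\log N)$. For large $\log_nN$, the strongest published construction known to us is due to Chv\'atal \cite{chvatal}, who followed a proposal of Ajtai, Koml\'os, and Szemer\'edi. It has at most $(48+o(1))\log_nN+115$ stages as $n\to\infty$.

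Less is known about lower bounds. Beigel and Gill \cite{beigel} showed that, to first order, an adaptive algorithm needs between $1$ and $4$ times $(N/n)\log_nN$ applications of an $n$-sorter. Their lower bound counts permutations. Kahale \textit{et al.} \cite{kahale} improved the counting bound by a factor of $1.12$ for networks of 2-sorters. Dobrokhotova-Maikova, Kozachinskiy, and Podolskii \cite{dkp1} proved that a network of $n$-sorters has at least $2\log_nN-O(1)$ stages. This does not give a corresponding bound on the number of sorters, because a stage may leave most wires idle.

In this work, we narrow the gap from both sides. Among all sorting networks with $N$ inputs whose sorters have size at most $n$, let $T_n(N)$ be the least number of sorters, and let $R_n(N)$ be the least sum of sorter sizes.

\begin{thm}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $N\ge n^2$,
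\begin{align*}
(2-\varepsilon_n)N(\log_nN-5)&\le R_n(N)\le nT_n(N)\\
&\le(\tfrac72+\varepsilon_n)N\log_nN+CN,
\end{align*}
where $\varepsilon_n=C\ln\ln n/\ln n$. The upper bound is attained with latency $O(\log N\log_nN)$.
\end{thm}

Our results differ from the earlier ones in three respects:
\begin{itemize}
\item The network in \cite{syw} merges sorted lists and spends many stages on each merge. Ours splits unsorted blocks about $n^{2/7}$ ways. Each split takes one stage on all wires and a correction on a small fraction of them. Asymptotically, both the number of sorters and the latency are smaller than in \cite{syw}.
\item The leading constant of the upper bound on $R_n(N)$ drops from $48$ \cite{chvatal} to $7/2$. There is no upper limit on $N$ in terms of $n$. The latency in \cite{chvatal} remains smaller than ours.
\item The leading constant of the lower bound rises from $1$ to $2$. We make no assumption on the latency or on the shape of the network.
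\end{itemize}

Sec.~\ref{sec:bg} collects the background. Sec.~\ref{sec:split} presents the multiway splitting step, and Sec.~\ref{sec:sort} builds and analyzes the sorting network. Sec.~\ref{sec:lower} gives the lower bound. Sec.~\ref{sec:appl} treats threshold logic, and Sec.~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Background}
\label{sec:bg}
Wires are numbered from left to right. A \textbf{sorter} of size $a$ acts on $a$ wires and returns their values to these wires in nondecreasing order. As in \cite{syw}, any sorter of size at most $n$ counts as one $n$-sorter. A \textbf{stage} is a set of sorters on disjoint wires, and the \textbf{latency} is the number of stages. Throughout, $n$ is sufficiently large, $\lambda=\ln n$, and all implied constants are absolute.

By the zero-one principle \cite{knuth}, a network sorts all inputs if it sorts all binary inputs. We also use four standard facts.
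\begin{enumerate}
\item[(F1)] Lowering some inputs of a network cannot raise any output.
\item[(F2)] On binary inputs, no sorter increases the number of zeros to the right of a given position, or the number of ones to its left.
\item[(F3)] Wires at the right end that hold a maximal value keep it. Hence we may pad an input in this way and afterwards delete the added wires from the network.
\item[(F4)] Any $K\ge2$ values can be sorted with $O(1+(K/n)\log K)$ $n$-sorters and latency $O(\log K)$.
\end{enumerate}
For (F4), take the AKS network \cite{aks}, replace each wire by a sorted group of $\lfloor n/2\rfloor$ wires, and replace each comparator by a sorter on two groups \cite[Exercise 5.3.4--38]{knuth}.

The \textbf{defect} of a binary list is its Hamming distance from its own sorted rearrangement. By (F2), the defect never increases. A list within distance $d$ of some sorted list has defect at most $2d$.

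\section{Multiway Splitting}
\label{sec:split}
We first choose the wiring of one stage. Consider $kM$ wires, cut into $k$ \textbf{rows} of $M$ consecutive wires. A \textbf{column partition} divides them into $M$ \textbf{columns}, each containing one wire from every row. Suppose the wires are also divided, in any way, into sets of equal size called \textbf{runs}. In our application, a run is a piece of the output of an earlier sorter. A set of wires is \textbf{simple} if it meets every run in an interval of that run, possibly empty.

\begin{lemma}\label{lm:wiring}
Let $k\ge8$ and $4\ln k\le g\le k$. Suppose there are $r\ge M$ runs, and put $h=4r\ln k$. There is a column partition with the following properties.
\begin{enumerate}
\item[(a)] For every simple set $S$ and every $t>0$, the numbers $d_B=|S\cap B|-|S|/M$, indexed by the columns $B$, satisfy
\begin{align}
\sum_B|d_B|&\le2\sqrt{2h|S|}+2h,\label{eq:mean}\\
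\sum_{B:\,|d_B|>t}|d_B|&\le\frac{4h|S|}{tM}+4h.\label{eq:tail}
\end{align}
\item[(b)] If a set $S$ lies within $c\le gr/(30k)$ runs, then at most $10c(\ln k)/g$ columns contain more than $g$ wires of $S$.
\end{enumerate}
\end{lemma}
There are few simple sets, so a random partition handles all of them at once. See Sec.~\ref{pf:wiring} for the proof.

The second ingredient brings back misplaced values, however far away they are.

\begin{lemma}\label{lm:corrector}
For all integers $P,u\ge n$, there is a network on $P$ wires that turns every binary list of defect at most $u$ into one of defect at most $u/n^2$. It has $O((P/n)\log n)$ $n$-sorters and latency $O(\log P)$.
\end{lemma}
We call this network a \textbf{$u$-corrector}. See Sec.~\ref{pf:corrector} for its construction. It costs as much as $O(\log n)$ full stages on its wires, so we apply it to only an $O(1/\lambda^2)$ fraction of the network.

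Let $m$ be the largest power of two not exceeding $n^{2/7}/\lambda^2$, and set
\begin{gather*}
s=\lfloor n/m\rfloor,\qquad k=ms,\qquad g=\lfloor s/\lambda^2\rfloor,\\
\sigma=1000m^2\lambda,\qquad\gamma=g/(30k).
\end{gather*}
Then $n-m\le k\le n$ and
\begin{equation}\label{eq:orders}
\begin{aligned}
m&=\Theta(n^{2/7}/\lambda^2),&g&=\Theta(n^{5/7}),\\
\sigma&=\Theta(n^{4/7}/\lambda^3),&\gamma&=\Theta(n^{-2/7}).
\end{aligned}
\end{equation}

A \textbf{round} with parameter $M$ views the whole list as rows of $M$ wires. The rows are grouped into \textbf{blocks} of $k$ rows, and every block into $m$ \textbf{subblocks} of $s$ rows. The first $g$ and the last $g$ rows of a subblock are its \textbf{margins}, and the other rows form its \textbf{core}. The round is given in Alg.~\ref{alg:split}. Its subblocks are the blocks of the next round, which has parameter $M/m$.

\begin{algorithm}[!t]
\caption{One round of $m$-way splitting.}
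\label{alg:split}
\begin{algorithmic}
\REQUIRE Blocks of $kM$ wires, each divided into $r$ runs. Either $r=mM$, or $r=M$ and there is only one block;
\STATE In each block, take a column partition from Lemma~\ref{lm:wiring} and sort every column;
\STATE Apply one $nM$-corrector to the list formed by the margins of all subblocks of all blocks;
\RETURN The subblocks, each divided into $M$ new runs, namely its intersections with the columns.
\end{algorithmic}
\end{algorithm}

Recovering misplaced values through the extreme outputs of sorters is the central idea of the AKS network \cite{aks,paterson,chvatal}. Alternating splits with correcting sweeps, at the expense of latency, appears in Goodrich's Zig-zag sort \cite{goodrich}. The saving here comes from reusing the sorted runs of the previous round, so that a single full stage suffices for each split.

For a binary list and an interval $A$ of wires, a \textbf{stray} for $A$ is a zero to the right of $A$ or a one to the left of $A$. The list is \textbf{prepared} for Alg.~\ref{alg:split} if some block $A$ satisfies two conditions:
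\begin{enumerate}
\item[(P1)] At most $\gamma mM$ runs in the whole list contain a stray for $A$.
\item[(P2)] On $A$, the indicator function of the zeros equals
\begin{equation}\label{eq:decomp}
\rho+\mathbf 1_{S^+}-\mathbf 1_{S^-}+\eta,
\end{equation}
where $\rho$ is constant on each row, $S^+$ and $S^-$ are simple, $r|S^\pm|\le\sigma m^2M^2$, and $\|\eta\|_1\le2mM$.
\end{enumerate}

\begin{thm}\label{thm:split}
Apply Alg.~\ref{alg:split} to a prepared list of length at least $n^2$. Then there is a subblock $A'$ such that at most $\gamma M$ new runs contain a stray for $A'$. On $A'$, the indicator of the zeros has the form (\ref{eq:decomp}) with respect to the new runs, with $|S^\pm|\le\sigma M$ and $\|\eta\|_1\le2M$. In particular, if $m$ divides $M$, the output is prepared for the round with parameter $M/m$.
\end{thm}
See Sec.~\ref{pf:split} for the proof. The exponent $2/7$ arises as follows. The number of zeros in a column of $A$ typically deviates from the mean by at most $\sigma$. A fraction of about $\sigma^2/g^2$ of the columns may deviate by more than the width of a margin, and this fraction must stay below $\gamma$. Up to logarithmic factors, the condition reads $m^7\le n^2$.

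\section{Multiway Sorting}
\label{sec:sort}
\subsection{Multiway sorting algorithm}
The sorting network, shown in Alg.~\ref{alg:sort}, repeats the splitting step until every subblock fits in one sorter.

\begin{algorithm}[!t]
\caption{Sorting $N\ge n^2$ values.}
\label{alg:sort}
\begin{algorithmic}
\STATE Pad the input to length $k2^q$, where $N\le k2^q<2N$;
\STATE View it as one block of $k$ rows, sort the columns of any column partition, and take these columns as runs;
\FOR{$i=0$ to $\lfloor q/\log_2m\rfloor$}
\STATE Apply Alg.~\ref{alg:split} with $M=2^q/m^i$;
\ENDFOR
\STATE Cut the list into groups of $k$ consecutive wires and sort each group;
\RETURN The first $N$ wires.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sort}
For sufficiently large $n$ and all $N\ge n^2$, Alg.~\ref{alg:sort} sorts every input.
\end{thm}
\begin{proof}
Take a binary input. Before the first round there is one block, so there are no strays. The set $S^+$ of all zeros is simple, and $r|S^+|\le kM^2\le\sigma m^2M^2$ by (\ref{eq:orders}). Thus the list is prepared, with $\rho=\eta=0$ and $S^-=\emptyset$, and Theorem~\ref{thm:split} applies to every round. In the last round, $M$ is a power of two smaller than $m$. Then $\gamma M<1$, so there is no stray for $A'$. The length $sM$ of a subblock divides $k$, so one sorter of the final stage contains $A'$. The output is therefore sorted.
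\end{proof}

\subsection{Latency analysis}
The number of rounds is at most
\begin{equation}\label{eq:rounds}
\frac{\ln N}{\ln m}+1=\Big(\frac72+O\Big(\frac{\ln\lambda}{\lambda}\Big)\Big)\log_nN+1.
\end{equation}
Each round has latency $O(\log N)$ by Lemma~\ref{lm:corrector}, so the total latency is $O(\log N\log_nN)$. For $N=n^p$, this is $O(p^2\log n)$, compared with $\Theta(p^2n)$ in \cite{syw}.

\subsection{Analysis of the number of sorters}
By (F3), the column sorters of a block that holds only padding can be deleted. A round with parameter $M$ then has at most $N/k+M$ column sorters. The parameters $M$ sum to $O(N/n)$, and the first and last stages also have $O(N/n)$ sorters.

The margins contain at most $4N/\lambda^2$ wires, so each corrector has $O(N/(n\lambda))$ sorters. Since $N/k=(1+O(1/\lambda))N/n$, (\ref{eq:rounds}) gives
\begin{equation}\label{eq:upper}
T_n(N)\le\Big(\frac72+O\Big(\frac{\ln\lambda}{\lambda}\Big)\Big)\frac Nn\log_nN+O\Big(\frac Nn\Big).
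\end{equation}

\section{Lower Bound}
\label{sec:lower}
In this section, we also allow fixed permutations of the wires between sorters and at the output. A sorter of size one is regarded as a plain wire. Put $\kappa=5+2\ln(16\lambda^2)$, and define the \textbf{weight} of a network by
\[
W=\sum_Ba_B(\ln a_B+\kappa),
\]
where $B$ ranges over the sorters and $a_B\ge2$ is the size of $B$.

Suppose we feed a sorting network with \textbf{labels} from an ordered set, with repetitions allowed. Let $N_\ell$ inputs have label $\ell$. The wire segments that carry $\ell$ form a smaller network, in which a sorter that receives $a_\ell$ copies of $\ell$ becomes a sorter of size $a_\ell$. This network sorts its $N_\ell$ inputs, as one sees by feeding the original network with pairs (label, value) in lexicographic order. Denote its weight by $W_\ell$. We look for labels that make $W-\sum_\ell W_\ell$ large.

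Fix a sorting network with $N>n^5$ inputs and sorters of size at most $n$. The \textbf{bundle} of a sorter $B$ consists of the $f_B$ network inputs that enter $B$ directly. The nonempty bundles partition the inputs. A bundle has \textbf{class} $j$ if $2^{j-1}<f_B\le2^j$, so there are at most $2\lambda$ classes. Put $Q_j=\lceil\lambda\rceil2^j$. For a bundle of class $j$,
\begin{equation}\label{eq:Q}
\lambda f_B\le Q_j\le4\lambda f_B.
\end{equation}
Each bundle of class $j$ independently draws a uniform \textbf{shift} $t\in\{0,\dots,Q_j-1\}$, and its $i$-th member gets the label $(j,t+i)$. Labels are ordered lexicographically. Class $j$ has at most $2Q_j$ possible labels.

For a sorter $B$ of size $a$ that receives $a_\ell$ copies of each label $\ell$, define
\[
X_B=\E\sum_\ell a_\ell\ln\frac a{a_\ell},\qquad Y_B=\E\sum_{i=1}^{f_B}\ln a_{\ell(i)},
\]
where $\ell(i)$ is the label of the $i$-th member of its bundle. Terms with $a_\ell=0$ or $f_B=0$ are zero here and below. The first lemma says that bundle members seldom share a label in their first sorter, unless that sorter loses much weight.

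\begin{lemma}\label{lm:alone}
For every sorter $B$, we have $Y_B\le3X_B/\lambda$.
\end{lemma}

The \textbf{entropy} of a wire segment is the Shannon entropy of its label, with natural logarithms. Random shifts and entropy arguments were used for shifting and merging networks in \cite{pv,mpt}.

\begin{lemma}\label{lm:entropy}
The sum of the entropies of the inputs of a sorter $B$, minus the corresponding sum for its outputs, is at most $X_B+Y_B-f_B\ln(f_B/2)$.
\end{lemma}

\begin{lemma}\label{lm:outputs}
The entropies of the $N$ outputs of the network sum to at most $3N$.
\end{lemma}

The inputs of a bundle have total entropy at least $f_B\ln f_B$, and the network must remove nearly all of it. By Lemma~\ref{lm:entropy}, the first sorter of the bundle spends about $f_B\ln f_B$ of $X_B$ without removing any entropy. This amount is therefore paid twice, which gives the factor $2$ in the next theorem.

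\begin{thm}\label{thm:lower}
Let $n$ be sufficiently large and $\beta=2(1-5\kappa/\lambda)/(1+3/\lambda)$. Every sorting network with $N\ge1$ inputs and sorters of size at most $n$ has weight $W\ge\beta N\ln(N/n^5)$.
\end{thm}
See Secs.~\ref{pf:alone}--\ref{pf:lower} for the proofs. Since $W\le(\lambda+\kappa)\sum_Ba_B$, we obtain
\begin{equation}\label{eq:lower}
R_n(N)\ge\frac{\beta}{1+\kappa/\lambda}\,N(\log_nN-5).
\end{equation}
The coefficient is $2-O(\ln\lambda/\lambda)$. The lower bound in Theorem~\ref{thm:main} is trivial for $N\le n^5$, and clearly $R_n(N)\le nT_n(N)$. Hence (\ref{eq:upper}) and (\ref{eq:lower}) prove Theorem~\ref{thm:main}.

\section{Application in Threshold Logic}
\label{sec:appl}
Each output of a binary sorter is a threshold function of its inputs. In the implementation of \cite{syw}, a sorter of size $a$ accordingly consists of $a$ threshold gates. With this implementation, $R_n(N)$ is exactly the least number of gates, not counting buffers, in a binary sorting network with fan-in at most $n$.

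Table~\ref{tab:comp} compares the bounds. The gate counts of the earlier networks are obtained by multiplying their latencies by $N$. By Theorem~\ref{thm:main}, when both $n$ and $\log_nN$ tend to infinity, Alg.~\ref{alg:sort} is within a factor $7/4+o(1)$ of the optimum, in gates as well as in sorters.

\begin{table}[!t]
\caption{Bounds for $N=n^p$ inputs, $p\ge2$, and large $n$. The row for \cite{syw} assumes that $n$ is prime, and the row for \cite{dkp2} assumes $\log n=\omega(\log\log N)$.}
\label{tab:comp}
\centering
\scriptsize
\begin{tabular}{|c|c|c|}
\hline
&Gates per input&Latency\\
\hline
\multicolumn{3}{|c|}{Upper bounds}\\
\hline
\cite{syw}&$O(np^2)$&$O(np^2)$\\
\cite{parker}&$4p^2$&$4p^2$\\
\cite{dkp2}&$(2+o(1))p^2$&$(2+o(1))p^2$\\
\cite{chvatal}&$(48+o(1))p+115$&$(48+o(1))p+115$\\
Alg.~\ref{alg:sort}&$(7/2+o(1))p+O(1)$&$O(p^2\log n)$\\
\hline
\multicolumn{3}{|c|}{Lower bounds}\\
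\hline
Counting&$p-o(1)$&$p-o(1)$\\
\cite{dkp1}&--&$2p-O(1)$\\
Eq.~(\ref{eq:lower})&$(2-o(1))(p-5)$&--\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}
We showed that, as $n$ and $\log_nN$ grow, the least number of $n$-sorters in a sorting network lies between $2-o(1)$ and $7/2+o(1)$ times $(N/n)\log_nN$. The results are asymptotic. Our proofs need a very large $n_0$ and the wiring is not explicit, so we claim no improvement for the sorter sizes $n\le20$ tabulated in \cite{syw}. It remains open to find the exact constant, and to decide whether $7/2$ can be reached with latency $O(\log_nN)$.

\appendices
\section{Proofs}
\subsection{Proof of Lemma~\ref{lm:wiring}}
\label{pf:wiring}
\begin{proof}
Assign the wires of each row to the columns by a uniformly random bijection, independently for different rows. Fix a set $S$ of wires and a set $T$ of columns, and let $Z$ be the number of wires of $S$ in these columns. Then $Z$ is a sum of independent hypergeometric variables and has mean $\mu=|S||T|/M$. By Hoeffding's comparison of sampling with and without replacement \cite[Theorem 4]{hoeffding}, $\E e^{xZ}\le\exp(\mu(e^x-1))$ for all real $x$. The Bernstein and Chernoff bounds follow:
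\begin{align*}
\Pr\big[|Z-\mu|>\sqrt{2\mu h}+h\big]&\le2e^{-h},\\
\Pr[Z\ge y]&\le(e\mu/y)^y\qquad(y\ge\mu).
\end{align*}

(a) A run has at most $k$ wires, so there are at most $k^{2r}$ simple sets. There are at most $2^r$ sets $T$. Except with probability $2(2/k^2)^r<1/2$, all such pairs satisfy
\[
\Big|\sum_{B\in T}d_B\Big|\le\sqrt{2h|S||T|/M}+h.
\]
Applying this to the columns with $d_B>0$ and to those with $d_B<0$ gives (\ref{eq:mean}). Next let $T=\{B:d_B>t\}$, $D=\sum_{B\in T}d_B$, and $\alpha=2h|S|/(tM)$. Since $|T|\le D/t$, we have $D\le\sqrt{\alpha D}+h\le(\alpha+D)/2+h$, so $D\le\alpha+2h$. The columns with $d_B<-t$ are treated in the same way, and (\ref{eq:tail}) follows.

(b) We may assume that $S$ is a union of $c\ge1$ runs. Put $t=\lfloor10c(\ln k)/g\rfloor+1$ and $\Lambda=\ln(gr/(eck))$, so that $\Lambda\ge2$. If (b) fails for $S$, some set $T$ of $t$ columns has $Z\ge gt$. Here $\mu=ckt/r$, so this event has probability at most $e^{-\Lambda gt}$ for given $S$ and $T$.

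There are at most $(er/c)^c(eM/t)^t$ pairs $(S,T)$. Since $M\le r$ and $t\ge c/g$, both $er/c$ and $eM/t$ are at most $erg/c=ke^{\Lambda+2}\le k^{2\Lambda}$. We also have $2t\ln k\le gt/2$ and $gt/2\ge5c\ln k$. The failure probability for this $c$ is therefore at most
\[
\exp\big(\Lambda(2c\ln k+2t\ln k-gt)\big)\le k^{-6c}.
\]
The sum over $c\ge1$ is below $1/2$. Hence some partition satisfies both (a) and (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lm:corrector}}
\label{pf:corrector}
\begin{proof}
The defect is at most $P$, so we may assume $u\le P$. Let $b$ be the power of two with $400u\le b<800u$. We first build two small networks for each power of two $K\ge n$.

\emph{The $K$-collector} acts on $2b$ wires. If its input has $z\le u$ zeros, it leaves at most $z/\sqrt K$ zeros in the right half. If $2b\le K$, it simply sorts. Otherwise, form $K$ rows of $M=2b/K$ wires and sort the columns of any column partition. At most $4z/K\le M/90$ columns now have a zero in the last $3K/4$ rows. Apply Lemma~\ref{lm:wiring} to these rows, with the parts of the old columns as runs and with $K/4$ in place of $g$, and sort the new columns. A new column with at most $K/4$ zeros puts all of them in the left half. By (b), the other columns hold at most
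\[
K\cdot\frac{10(4z/K)\ln K}{K/4}=\frac{160z\ln K}{K}\le\frac z{\sqrt K}
\]
zeros.

\emph{The $K$-smoother} acts on $8b$ wires, and its output has defect at most $8bK^{-1/3}$ for every binary input. If $8b\le K$, it simply sorts. Otherwise, form $K$ rows of $M=8b/K$ wires and sort the columns of any column partition. Take these as runs, so that the zeros form a simple set, and sort the columns given by Lemma~\ref{lm:wiring}. By (\ref{eq:mean}), their zero counts differ from a common integer by $O(M\sqrt{K\ln K})$ in total. The defect is of the same order, and hence at most $MK^{2/3}=8bK^{-1/3}$.

By (F4), each of the two networks has $O((b/n)\log K)$ $n$-sorters and latency $O(\log K)$.

\emph{Construction.} Pad the list to the next multiple of $8b$, which is $O(P)$, and cut it into cells $C_0,C_1,\dots$ of $b$ wires. Let $J=\lceil\log_2\log_nP\rceil$. Let $K_0$ be the power of two in $[n^9,2n^9)$, and put $K_j=4^jK_0$. The corrector has five steps. Steps 1 and 3 follow the pattern of the Brent--Kung prefix circuit \cite{brentkung}.
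\begin{enumerate}
\item For $j=0,\dots,J-1$, apply a $K_j$-collector to $C_{i-2^j}\cup C_i$ for every odd multiple $i$ of $2^j$.
\item Sort the union of the cells $C_i$ for which $i$ is a positive multiple of $2^J$.
\item For $j=J-1,\dots,0$, apply a $K_j$-collector to $C_{i-2^j}\cup C_i$ for every positive multiple $i$ of $2^{j+1}$.
\item Apply the mirror image of Steps 1--3, in which left and right are exchanged, and so are zeros and ones.
\item Apply $K_0$-smoothers to the windows of eight cells that start at indices divisible by $8$. Then do the same for the complete windows that start at indices congruent to $4$ modulo $8$.
\end{enumerate}
Level $j$ of Step 1 or 3 has $O(2^{-j}(P/n)(j+\log n))$ sorters. Step 2 sorts $O(P/\log_nP)$ wires by (F4). The total number of sorters is thus $O((P/n)\log n)$. The latency is $O(J\log n+J^2+\log P)=O(\log P)$.

\emph{Correctness.} Choose $a$ so that the sorted input is zero to the left of $C_a$ and one to the right of $C_a$. The input has at most $u$ zeros to the right of $C_a$. We claim that after Step 3 at most $4u/\sqrt{K_0}$ zeros lie to the right of $C_{a+1}$.

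By (F1), it suffices to prove the claim when $C_0,\dots,C_a$ are filled with zeros. By (F2), they remain so. Follow the other zeros individually. Call a zero \emph{lost} once it is left in the right cell of a collector whose two cells both have index greater than $a$. Level $j$ of either sweep loses at most $u/\sqrt{K_j}$ zeros, so at most $4u/\sqrt{K_0}$ are lost in all.

Let $i_j$ be the least multiple of $2^j$ greater than $a$, and consider a zero that is never lost. In Step 1, suppose it is in $C_i$ at level $j$, where $i$ is an odd multiple of $2^j$. If $i-2^j>a$, it moves to $C_{i-2^j}$. Otherwise $i=i_j$, and it stays there through Step 2. If it never stops in this way, it reaches a multiple of $2^J$, and Step 2 puts it in $C_{i_J}$ because $u\le b$. After Step 2, its cell index is therefore one of $i_0,\dots,i_J$.

Suppose that before level $j$ of Step 3 its index is one of $i_0,\dots,i_{j+1}$. If the index is at most $i_j\le a+2^j$, the zero stays in its cell, since a left partner of that cell has index at most $a$. Otherwise the index is $i_{j+1}=i_j+2^j$, and the zero moves to $C_{i_j}$. It thus ends in $C_{i_0}=C_{a+1}$, which proves the claim.

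By symmetry, after Step 4 at most $4u/\sqrt{K_0}$ ones lie to the left of $C_{a-1}$. Both bounds persist by (F2). Some window of Step 5 contains all existing cells among $C_{a-1},C_a,C_{a+1}$. Once its smoother has acted, the whole list is within distance $8uK_0^{-1/2}+8bK_0^{-1/3}=O(u/n^3)$ of a sorted list. Its defect is then at most $u/n^2$, and it cannot increase later.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}
\label{pf:split}
\begin{proof}
\emph{The columns of $A$.} The parameter $h$ of Lemma~\ref{lm:wiring} satisfies $h\le4m\lambda M$. By (P2),
\[
h|S^\pm|\le4\lambda\sigma m^2M^2=\sigma^2M^2/250.
\]
Let $z_B$ be the number of zeros in a column $B$ of $A$. The sum of $\rho$ is the same over every column. Hence $z_B=\bar z+d_B^+-d_B^-+\eta(B)$, where $\bar z$ does not depend on $B$, the numbers $d_B^\pm$ are those of Lemma~\ref{lm:wiring} for $S^\pm$, and $\eta(B)$ is the sum of $\eta$ over $B$. Let $z$ be an integer in $[0,k]$ nearest to $\bar z$, and put $D_B=|z_B-z|$. Then
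\[
D_B\le|d_B^+|+|d_B^-|+|\eta(B)|+\tfrac12.
\]
By (\ref{eq:mean}),
\begin{equation}\label{eq:sumD}
\sum_BD_B\le\Big(\frac{4\sigma}{\sqrt{125}}+16m\lambda+2m+\frac12\Big)M\le\sigma M.
\end{equation}
If $D_B>g/2$, one of $|d_B^+|$, $|d_B^-|$, $|\eta(B)|$ is at least $D_B/4>g/8$. So (\ref{eq:tail}) gives
\begin{equation}\label{eq:tailD}
\sum_{B:\,D_B>g/2}D_B=O\big((\sigma^2/g+m\lambda)M\big).
\end{equation}

\emph{The other columns.} If there are other blocks, then $r=mM$ and each old run has $s$ wires. By (P1), there are at most $s\gamma mM=gM/30$ strays for $A$. Call a column outside $A$ \emph{heavy} if it has more than $g$ of them. Since $\gamma mM=gr/(30k)$, Lemma~\ref{lm:wiring}(b) applies in every block. The total number of heavy columns is therefore at most
\begin{equation}\label{eq:heavy}
10\gamma mM\lambda/g=\lambda M/(3s).
\end{equation}
Sorting any other column outside $A$ moves its strays to the first $g$ or the last $g$ rows of its block. These rows are margins.

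\emph{The choice of $A'$.} Let the \emph{reference list} be zero to the left of $A$ and on the first $z$ rows of $A$, and one elsewhere. Call the boundary between its zeros and its ones the \emph{front}. After the columns are sorted, our list differs from the reference in at most $\sigma M+gM/30\le gM/10$ places, by (\ref{eq:sumD}) and (\ref{eq:orders}). Within each column these places form an interval, because both lists are sorted on that column.

The list of margins has length at least $n$ and defect at most $gM/5\le nM$. After the corrector, it differs from its sorted rearrangement $y$ in at most $M/n$ places. The cores are unchanged. Choose a subblock $A'$ such that $y$ is zero on all margins to the left of $A'$ and one on all margins to its right.

The number of zeros of $y$ differs by at most $gM/10$ from the number of reference zeros on the margins. It follows that the front lies in $A'$ or within $g/10$ rows of it. Indeed, if it were farther to the right, the reference would be zero on all margins up to the end of $A'$ and on more than $gM/10$ further margin wires. The other side is symmetric.

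\emph{Strays for $A'$.} At most $M/n$ strays for $A'$ lie in margins. A stray in a core is separated from $A'$ by at least $g$ rows. It therefore differs from the reference, and more than $g/2$ rows separate it from the front. Its column is either heavy or a column of $A$ with $D_B>g/2$.

A heavy column contains $m$ new runs. In a column of the second kind, the interval of $D_B$ differing places meets at most $D_B/s+2\le5D_B/g$ new runs. By (\ref{eq:tailD}) and (\ref{eq:heavy}), the number of new runs that contain a stray is
\[
O\Big(\frac1n+\frac{m\lambda}s+\frac{\sigma^2}{g^2}+\frac{m\lambda}g\Big)M=O\Big(\frac{n^{-2/7}}{\lambda^6}\Big)M.
\]
By (\ref{eq:orders}), this is at most $\gamma M$ for large $n$.

\emph{The content of $A'$.} On the core of $A'$, let $\rho$ indicate the zeros of the reference. Let $S^+$ consist of the core wires that hold zero where the reference has one, and let $S^-$ consist of those that hold one where the reference has zero. Both sets are simple for the new runs. If $A'\subseteq A$, then $|S^\pm|\le\sigma M$ by (\ref{eq:sumD}). Otherwise these sets lie in heavy columns, each of which has $s$ wires in $A'$. Then $|S^\pm|\le\lambda M/3\le\sigma M$ by (\ref{eq:heavy}).

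On the margins of $A'$, let $\rho$ indicate the rows on which $y$ is entirely zero. At most one row of $y$ is not constant. The remainder in (\ref{eq:decomp}) thus satisfies $\|\eta\|_1\le M+M/n\le2M$.

Finally, suppose $M'=M/m$ is an integer. The rows of the next round refine the present rows, and each new block has $M=mM'$ runs. The bounds just proved are then (P1) and (P2) for $M'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:alone}}
\label{pf:alone}
\begin{proof}
Assume $f_B\ge1$, and condition on the shifts of all other bundles. This fixes the labels on the inputs of $B$ outside its bundle. Let $b_\ell$ of these inputs have label $\ell$. The bundle members have distinct labels, so $a_{\ell(i)}=1+b_{\ell(i)}$. Each $\ell(i)$ is uniform on $Q_j\ge\lambda f_B$ values. Hence the conditional expectation of $\sum_i\ln a_{\ell(i)}$ is at most $\lambda^{-1}\sum_\ell\ln(1+b_\ell)$.

Put $x=\sum_\ell a_\ell\ln(a/a_\ell)$. It remains to show that $\sum_\ell\ln(1+b_\ell)$ is at most three times the conditional expectation of $x$. Let $\ell^*$ maximize $b_\ell$. We may assume $b_{\ell^*}\ge1$. For $\ell\ne\ell^*$ with $b_\ell\ge1$, we have $a\ge a_\ell+b_\ell$ and $b_\ell\le a_\ell$, so
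\[
a_\ell\ln\frac a{a_\ell}\ge a_\ell\ln\Big(1+\frac{b_\ell}{a_\ell}\Big)\ge b_\ell\ln2\ge\ln(1+b_\ell).
\]
Thus $\sum_{\ell\ne\ell^*}\ln(1+b_\ell)\le x$ for every shift.

With conditional probability at least $1/2$, we have $\ell(1)\ne\ell^*$. In that case $B$ receives at least two different labels, and
\[
x\ge\ln\frac{a!}{\prod_\ell a_\ell!}\ge\ln a\ge\ln(1+b_{\ell^*}).
\]
So $\ln(1+b_{\ell^*})$ is at most twice the conditional expectation of $x$. Adding the two bounds and averaging over the other shifts proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:entropy}}
\begin{proof}
Write $a=a_B$ and $f=f_B$. Let $U$ be a uniformly random input of $B$, independent of the shifts, and let $L$ be its label. Let $V$ be uniform among the $a_L$ outputs of $B$ that carry $L$. Then $V$ is uniform among all outputs and independent of the shifts. The difference of entropies in the lemma is therefore
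\begin{align*}
aH(L|U)-aH(L|V)&=aH(U|L)-aH(V|L)\\
&\le a\ln a-aH(V|L,Z),
\end{align*}
where $Z=1$ if $U$ is in the bundle and $Z=0$ otherwise. We bound the two cases of $Z$, omitting a case if it has probability zero.

Conditioning further on all shifts gives
\[
H(V|L,Z=0)\ge\E[\ln a_L\mid Z=0].
\]

Now condition on $Z=1$, and let $I$ be the index of $U$ in the bundle. With $b_\ell$ as in Sec.~\ref{pf:alone}, the position of $V$ among the outputs is
\[
\sum_{\ell<L}b_\ell+I+\xi,
\]
where $\xi$ is uniform on $\{0,\dots,b_L\}$. Given $L$, the index $I$ is independent of the pair formed by $\xi$ and the other shifts. Conditioning on this pair gives
\begin{align*}
H(V|L)&\ge H(I|L)=H(I)+H(L|I)-H(L)\\
&\ge\ln f+\ln Q_j-\ln(2Q_j)=\ln(f/2),
\end{align*}
where all entropies are taken under $Z=1$.

The difference is thus at most
\[
a\ln a-(a-f)\,\E[\ln a_L\mid Z=0]-f\ln(f/2).
\]
Since $(a-f)\,\E[\ln a_L\mid Z=0]=\E\sum_\ell a_\ell\ln a_\ell-Y_B$, this equals $X_B+Y_B-f\ln(f/2)$.
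\end{proof}

\subsection{Proof of Lemma~\ref{lm:outputs}}
\begin{proof}
Suppose the bundles of class $j$ contain $\nu_j$ inputs. Their labels end on a fixed interval of $\nu_j$ outputs, and each of these outputs has entropy at most $\ln(2Q_j)\le2\lambda$. The classes with $\nu_j<n^4$ together contribute at most $4\lambda^2n^4\le N$.

Let $\nu_j\ge n^4$. Let $y_1\le\dots\le y_{\nu_j}$ be the second coordinates of the output labels of class $j$, and let $G(x)$ count those that are at most $x$. The bundles contribute independently to $G(x)$, so its variance is at most $\sum f_B^2\le n\nu_j$, the sum being over class $j$. For an independent copy $(y',G')$, (\ref{eq:Q}) gives
\begin{align*}
\E\sum_v|y_v-y_v'|&=\sum_{x\in\mathbb Z}\E|G(x)-G'(x)|\\
&\le2Q_j\sqrt{2n\nu_j}\le\nu_j.
\end{align*}
Fix a value of $y'$ for which $\E\sum_v|y_v-y_v'|\le\nu_j$. Every integer random variable $D$ satisfies $H(D)\le\E|D|+1$, by Gibbs' inequality for the distribution proportional to $e^{-|d|}$. Hence $\sum_vH(y_v)\le2\nu_j$. These classes contribute at most $2N$ in total.
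\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{pf:lower}
\begin{proof}
For large $n$ we have $0<\beta<2$. We use induction on $N$. The claim is trivial for $N\le n^5$, so let $N>n^5$ and draw the labels as in Sec.~\ref{sec:lower}. Put
\[
F=\sum_Bf_B\ln f_B,\qquad X=\sum_BX_B,\qquad Y=\sum_BY_B.
\]

An input of class $j$ has entropy $\ln Q_j$, so the input entropies sum to at least $F$. Add the inequalities of Lemma~\ref{lm:entropy} over all sorters. The internal wire segments cancel, and Lemma~\ref{lm:outputs} gives $F-3N\le X+Y-F+N\ln2$. By Lemma~\ref{lm:alone},
\begin{equation}\label{eq:X}
(1+3/\lambda)X\ge2F-4N.
\end{equation}

Let $\Delta=W-\sum_\ell W_\ell$. The logarithmic terms of the weights contribute exactly $X$ to $\E\Delta$. The terms with $\kappa$ contribute $\kappa$ for each sorter input whose label is unique in its sorter. Among the $N$ bundle members, the expected number whose label is not unique in their first sorter is at most $Y/\ln2\le5X/\lambda$. With (\ref{eq:X}), this gives
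\begin{equation}\label{eq:Delta}
\E\Delta\ge(1-5\kappa/\lambda)X+\kappa N\ge\beta F+(\kappa-4)N.
\end{equation}

Let $\Gamma=\sum_\ell N_\ell\ln(N/N_\ell)$. Give each possible label of class $j$ the mass $1/(4\lambda Q_j)$. These masses sum to at most one. By Gibbs' inequality and (\ref{eq:Q}), every outcome satisfies
\begin{equation}\label{eq:Gamma}
\Gamma\le\sum_j\nu_j\ln(4\lambda Q_j)\le F+N\ln(16\lambda^2).
\end{equation}

By (\ref{eq:Delta}), (\ref{eq:Gamma}), and the choice of $\kappa$, we have $\E[\Delta-\beta\Gamma]\ge N>0$. Fix an outcome with $\Delta>\beta\Gamma$. It uses at least two labels, since otherwise $\Delta=\Gamma=0$. Thus every $N_\ell$ is smaller than $N$, and the induction hypothesis yields
\begin{align*}
W=\Delta+\sum_\ell W_\ell&\ge\beta\Gamma+\beta\sum_\ell N_\ell\ln(N_\ell/n^5)\\
&=\beta N\ln(N/n^5).\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}
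\bibitem{knuth} D.~E. Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd ed. Addison-Wesley, 1998.
\bibitem{batcher} K.~E. Batcher, ``Sorting networks and their applications,'' in \emph{Proc. AFIPS Spring Joint Computer Conf.}, 1968, pp.~307--314.
\bibitem{aks} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi, ``Sorting in $c\log n$ parallel steps,'' \emph{Combinatorica}, vol.~3, pp.~1--19, 1983.
\bibitem{paterson} M.~S. Paterson, ``Improved sorting networks with $O(\log N)$ depth,'' \emph{Algorithmica}, vol.~5, pp.~75--92, 1990.
\bibitem{leighton} T.~Leighton, ``Tight bounds on the complexity of parallel sorting,'' \emph{IEEE Trans. Comput.}, vol.~C-34, pp.~344--354, 1985.
\bibitem{parker} B.~Parker and I.~Parberry, ``Constructing sorting networks from $k$-sorters,'' \emph{Inform. Process. Lett.}, vol.~33, pp.~157--162, 1989.
\bibitem{gao} Q.~Gao and Z.~Liu, ``Sloping-and-shaking,'' \emph{Science in China Series E}, vol.~40, 1997.
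\bibitem{syw} F.~Shi, Z.~Yan, and M.~Wagh, ``An enhanced multiway sorting network based on $n$-sorters,'' arXiv:1407.0961, 2014.
\bibitem{dkp2} N.~Dobrokhotova-Maikova, A.~Kozachinskiy, and V.~Podolskii, ``Towards simpler sorting networks and monotone circuits for majority,'' arXiv:2310.12270, 2023.
\bibitem{chvatal} V.~Chv\'atal, ``Lecture notes on the new AKS sorting network,'' Tech. Rep., Rutgers University, 1992.
\bibitem{beigel} R.~Beigel and J.~Gill, ``Sorting $n$ objects with a $k$-sorter,'' \emph{IEEE Trans. Comput.}, vol.~39, pp.~714--716, 1990.
\bibitem{kahale} N.~Kahale, T.~Leighton, Y.~Ma, C.~G. Plaxton, T.~Suel, and E.~Szemer\'edi, ``Lower bounds for sorting networks,'' in \emph{Proc. 27th ACM STOC}, 1995, pp.~437--446.
\bibitem{dkp1} N.~Dobrokhotova-Maikova, A.~Kozachinskiy, and V.~Podolskii, ``Constant-depth sorting networks,'' arXiv:2208.08394, 2022.
\bibitem{goodrich} M.~T. Goodrich, ``Zig-zag sort: A simple deterministic data-oblivious sorting algorithm running in $O(n\log n)$ time,'' arXiv:1403.2777, 2014.
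\bibitem{pv} N.~Pippenger and L.~G. Valiant, ``Shifting graphs and their applications,'' \emph{J. ACM}, vol.~23, pp.~423--432, 1976.
\bibitem{mpt} P.~B. Miltersen, M.~Paterson, and J.~Tarui, ``The asymptotic complexity of merging networks,'' \emph{J. ACM}, vol.~43, pp.~147--165, 1996.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{brentkung} R.~P. Brent and H.~T. Kung, ``A regular layout for parallel adders,'' \emph{IEEE Trans. Comput.}, vol.~C-31, pp.~260--264, 1982.
\end{thebibliography}

\end{document}
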